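# Generalized Nash equilibrium problems and the Levenberg–Marquardt method: a short proof of local quadratic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Facchinei, Fischer and Piccialli showed that a Levenberg–Marquardt method for the KKT system of a generalized Nash equilibrium problem converges locally and Q-quadratically, even if the solutions are nonisolated. The assumptions are locally Lipschitz second derivatives, strict complementarity and a local error bound. We give a short, self-contained proof under the same assumptions. It compares the step with a single trial vector and then applies the triangle inequality.

**Keywords** Generalized Nash equilibrium · Levenberg–Marquardt method · Error bound · Nonisolated solution

**Mathematics Subject Classification** 90C30 · 91A10 · 49M15 · 65H10

## 1 Introduction

This paper concerns the local solution of the Generalized Nash Equilibrium Problem (GNEP). Each of $N$ players chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $\boldsymbol x\in\mathbb R^n$. Given the remaining blocks $\boldsymbol x^{-\nu}$, player $\nu$ faces the problem

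$$\text{minimize}_{x^\nu}\ \theta_\nu(x^\nu,\boldsymbol x^{-\nu})\quad\text{subject to}\quad g^\nu(x^\nu,\boldsymbol x^{-\nu})\le 0. \tag{1}$$

An equilibrium is a vector that solves all $N$ problems at once. When players share active constraints, equilibria are typically nonisolated, and the classical theory of Newton's method does not apply.

Facchinei, Fischer and Piccialli [4] study three methods for the Karush–Kuhn–Tucker (KKT) system of the game, written as an equation $\Phi(z)=0$. The first two need nonsingularity conditions. The third is the Levenberg–Marquardt method with parameter $\alpha=\|\Phi(z)\|$. Their Theorem 5 states that it converges locally and Q-quadratically for sufficiently smooth data, under strict complementarity and a local error bound. This theorem settles what they call the hard case, and we regard it as their main result. Our aim is to prove it as simply as possible.

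The proof in [4] refers to [6, 7, 13]. Yamashita and Fukushima [13] treated $\alpha=\|\Phi(z)\|^2$ by comparing the step with the vector that leads to a nearest solution. For $\alpha=\|\Phi(z)\|$, the usual form of their argument bounds the step but gives only the order $3/2$, see [1, Proposition 3]. All the proofs of order two that we know therefore have a second stage.

- Fan and Yuan [6] first establish convergence. They then improve the rate by a singular value decomposition and a perturbation bound for singular values. This route is still in use [3].
- Fischer [7] passes to an error bound for the gradient $J\Phi^\top\Phi$ and applies a convergence theory for generalized equations; see also [2] and the survey [8]. A direct version, which estimates this gradient at the new iterate, is given in [1, Proposition 4].
- Marumo, Okuno and Takeda [10], [11, Appendix D.2] work in more general settings and are closest to the present paper. After bounding the step, they use the subproblem again, now with a solution nearest to the *new* iterate. As in [1], this leads to an inequality with the new error on both sides.

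We show that no second stage is needed: the inequality of Yamashita and Fukushima already gives order two. A step that ends close to the solution set must be almost as long as the distance to that set. Hence the regularization terms on the two sides of their inequality cancel to leading order. We have not seen this observation in the literature. The comparison itself is due to [13], and closing with an inequality that has the new error on both sides follows [1, 10, 11].

Section 2 describes the setting, and Sect. 3 contains the whole proof. Section 4, which that proof does not use, records short standard arguments for the rank criterion and the remaining convergence theorems of [4].

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(z,r)$ for the closed ball of radius $r$ about $z$, and $\operatorname{dist}[z,Z]$ for the distance from $z$ to a set $Z$. The Jacobian of a map $H$ is $JH$.

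## 2 Basic definitions and assumptions

We adopt the standing hypothesis of [4] throughout.

**Smoothness assumption.** All $\theta_\nu:\mathbb R^n\to\mathbb R$ and $g^\nu:\mathbb R^n\to\mathbb R^{m_\nu}$ have locally Lipschitz continuous second derivatives.

Let $\lambda^\nu\in\mathbb R^{m_\nu}$ be the multiplier of player $\nu$. Stack the multipliers into $\boldsymbol\lambda\in\mathbb R^m$ and the constraints into $\mathbf g:\mathbb R^n\to\mathbb R^m$, and put

$$z:=(\boldsymbol x,\boldsymbol\lambda),\qquad \mathbf L(z):=\Big(\nabla_{x^\nu}\big[\theta_\nu(\boldsymbol x)+g^\nu(\boldsymbol x)^\top\lambda^\nu\big]\Big)_{\nu=1}^N .$$

The KKT conditions of the problems (1) are together equivalent to

$$\Phi(z):=\begin{pmatrix}\mathbf L(z)\\ \min\{-\mathbf g(\boldsymbol x),\boldsymbol\lambda\}\end{pmatrix}=0, \tag{2}$$

with the minimum taken componentwise. The solution set $Z$ of (2) is closed because $\Phi$ is continuous. We fix $\bar z=(\bar{\boldsymbol x},\bar{\boldsymbol\lambda})\in Z$ and state the two hypotheses of [4, Theorem 5].

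**Assumption 1** (strict complementarity) Whenever $g_i^\nu(\bar{\boldsymbol x})=0$, the multiplier $\bar\lambda_i^\nu$ is positive.

**Assumption 2** (error bound) For some $c,\delta>0$,

$$c\operatorname{dist}[z,Z]\le\|\Phi(z)\|\qquad\text{for all } z\in\mathbb B(\bar z,\delta). \tag{3}$$

Under Assumption 1, the two arguments of each minimum in (2) differ at $\bar z$. Each minimum therefore selects the same argument throughout a neighborhood of $\bar z$, and $\Phi$ has a Lipschitz continuous Jacobian near $\bar z$. After decreasing $\delta$, Taylor's formula provides $M>0$ such that, for all $y,z\in\mathbb B(\bar z,\delta)$,

$$\begin{aligned}\|\Phi(y)-\Phi(z)\|&\le M\|y-z\|,\\ \|\Phi(y)-\Phi(z)-J\Phi(z)(y-z)\|&\le M\|y-z\|^2.\end{aligned} \tag{4}$$

## 3 The Levenberg–Marquardt method: local convergence

The following iteration is Newton Method III of [4].

> **Levenberg–Marquardt Method**
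>
> If $z^k\in Z$, stop. Otherwise set $z^{k+1}:=z^k+d^k$, where $d^k$ solves
>
> $$\big(J\Phi(z)^\top J\Phi(z)+\alpha I\big)d=-J\Phi(z)^\top\Phi(z),\qquad \alpha:=\|\Phi(z)\|, \tag{5}$$
>
> for $z=z^k$.

Equation (5) says that the gradient of the strictly convex quadratic

$$\psi(d):=\|\Phi(z)+J\Phi(z)d\|^2+\alpha\|d\|^2$$

vanishes. Thus the step is the unique minimizer of $\psi$. We first analyze one step, with the constant

$$K:=\frac{4M}{c}+\frac{4M}{c^2}.$$

**Lemma 1** *Let Assumptions 1 and 2 hold. Let $z$ be a point whose distance $\rho:=\operatorname{dist}[z,Z]$ satisfies $0<\rho\le c/M^2$ and $\mathbb B(z,2\rho)\subseteq\mathbb B(\bar z,\delta)$. Then the solution $d$ of (5) satisfies*

$$\|d\|\le2\rho\qquad\text{and}\qquad\rho_+:=\operatorname{dist}[z+d,Z]\le K\rho^2 .$$

*Proof* Choose $p\in Z$ with $\|p-z\|=\rho$, and put $w:=\Phi(z)+J\Phi(z)d$. By (3), and by (4) with $y=p$, we have $M^2\rho^2\le c\rho\le\alpha\le M\rho$ and

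$$\|w\|^2+\alpha\|d\|^2=\psi(d)\le\psi(p-z)\le M^2\rho^4+\alpha\rho^2. \tag{6}$$

The right-hand side is at most $2\alpha\rho^2$, so $\|d\|^2\le2\rho^2$. This proves the first claim and shows that $z+d\in\mathbb B(\bar z,\delta)$.

The triangle inequality gives $\|d\|\ge|\rho-\rho_+|$, hence $\|d\|^2\ge\rho^2-2\rho\rho_+$. When we insert this in (6), the terms $\alpha\rho^2$ cancel, and $\alpha\le M\rho$ leaves

$$\|w\|^2\le M^2\rho^4+2M\rho^2\rho_+ . \tag{7}$$

By (3) and (4), $c\rho_+\le\|\Phi(z+d)\|\le\|w\|+2M\rho^2$. Squaring and using (7), we obtain

$$c^2\rho_+^2\le2\|w\|^2+8M^2\rho^4\le10M^2\rho^4+4M\rho^2\rho_+ .$$

Thus $t:=\rho_+/\rho^2$ satisfies $t(c^2t-4M)\le10M^2$. For $t>K$ the left-hand side would exceed $(4M/c)(4Mc)=16M^2$. Therefore $t\le K$. □

The usual nested balls argument now gives [4, Theorem 5], with explicit constants.

**Theorem 1** *Let Assumptions 1 and 2 hold at $\bar z\in Z$, and let*

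$$\|z^0-\bar z\|\le\varepsilon:=\min\Big\{\frac\delta5,\ \frac c{M^2},\ \frac1{2K}\Big\}.$$

*Then the Levenberg–Marquardt method is well defined. It either stops at a point of $Z$ after finitely many steps, or its iterates converge to some $\hat z\in Z$ with*

$$\|z^{k+1}-\hat z\|\le4K\|z^k-\hat z\|^2\qquad\text{for all }k\ge0 .$$

*Proof* Put $\rho_k:=\operatorname{dist}[z^k,Z]$ and $B_k:=\mathbb B(z^k,4\rho_k)$. The conditions $\rho_k\le\varepsilon$ and $B_k\subseteq\mathbb B(\bar z,\delta)$ hold for $k=0$. If they hold for some $k$ and $z^k\notin Z$, then Lemma 1 yields

$$\rho_{k+1}\le K\rho_k^2\le\rho_k/2\qquad\text{and}\qquad\|d^k\|+4\rho_{k+1}\le4\rho_k .$$

Hence $B_{k+1}\subseteq B_k$, and the conditions hold for $k+1$.

If the method does not stop, the closed balls $B_k$ are nested and their radii tend to zero. Their common point $\hat z$ is the limit of $\{z^k\}$, and it lies in $Z$ because $\rho_k\to0$. Since $\hat z\in B_{k+1}\cap Z$,

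$$\|z^{k+1}-\hat z\|\le4\rho_{k+1}\le4K\rho_k^2\le4K\|z^k-\hat z\|^2 .\qquad\square$$

*Example 1* The cancellation behind (7) is already visible for one player who minimizes $x^2/2$ without constraints. Here $\Phi(z)=z$ and $\alpha=\rho=|z|$, so that

$$|d|=\frac{\rho}{1+\rho},\qquad |w|=\rho_+=\frac{\rho^2}{1+\rho}.$$

Both $\alpha|d|^2$ and $\alpha\rho^2$ equal $\rho^3+O(\rho^4)$. Discarding the former from (6) gives only $|w|=O(\rho^{3/2})$. In contrast, the bound $|d|\ge\rho-\rho_+$ holds with equality. The example also shows that the order two cannot be improved.

## 4 Regularity conditions

For completeness we treat the two regularity conditions under which [4] obtains fast convergence. The arguments in this section are standard, and we claim no novelty for them.

### 4.1 Full row rank and the error bound

Whenever several players share a constraint that is active at $\bar{\boldsymbol x}$, keep the corresponding component of $\Phi$ only for the first of these players. Call the resulting map $\Phi_{\bar z}$. The next result is [4, Theorem 9]. We prove it by a finite-dimensional form of Ioffe's variational argument [9], in place of the implicit function theorem.

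**Proposition 1** *If Assumption 1 holds and $J\Phi_{\bar z}(\bar z)$ has full row rank, then Assumption 2 holds.*

*Proof* Write $H:=\Phi_{\bar z}$. By Assumption 1, near $\bar z$ the component of $\Phi$ that belongs to an active constraint $g_i^\nu$ equals $-g_i^\nu(\boldsymbol x)$. Every deleted component thus coincides with a retained one. So there are $r,c>0$ such that on $\mathbb B(\bar z,2r)$ the map $H$ is continuously differentiable, has the same zeros as $\Phi$, and satisfies $\|JH(y)^\top u\|>c$ for all unit vectors $u$. Choose $\delta\in(0,r]$ with $\|H\|<cr$ on $\mathbb B(\bar z,\delta)$.

Given $z\in\mathbb B(\bar z,\delta)$, let $y$ minimize $\|H(y)\|+c\|y-z\|$ over $\mathbb B(z,r)$. Then $c\|y-z\|\le\|H(z)\|<cr$, so $y$ is an interior point. If $H(y)\ne0$, the gradient of $\|H\|$ at $y$ has norm greater than $c$, and a short move against it lowers the objective. Hence $H(y)=0$, so $y\in Z$ and

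$$c\operatorname{dist}[z,Z]\le c\|y-z\|\le\|H(z)\|\le\|\Phi(z)\|.\qquad\square$$

### 4.2 Quasi-regular solutions

Let $H:\mathbb R^s\to\mathbb R^s$ have components $H_i=\min\{a_i,b_i\}$, where $a_i$ and $b_i$ have locally Lipschitz gradients and may coincide. This covers $\Phi$. It also covers the map $\Phi_{\rm VI}$ of [4], in which all players use the same multipliers for the shared constraints.

Let $\operatorname{Jac}H(z)$ be the set of limits of $JH(y)$ as $y\to z$ through points of differentiability. It is nonempty by Rademacher's theorem. The following proof is the usual one for semismooth methods, see [5, 12].

**Proposition 2** *Suppose that $H(\bar z)=0$ and that every matrix in $\operatorname{Jac}H(\bar z)$ is nonsingular. Consider any iteration $z\mapsto z+d$ with*

$$(V^\top V+\alpha I)d=-V^\top H(z),\qquad V\in\operatorname{Jac}H(z),\quad 0\le\alpha\le\|H(z)\| .$$

*If started sufficiently close to $\bar z$, it is well defined and converges Q-quadratically to $\bar z$.*

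*Proof* The map $\operatorname{Jac}H$ is locally bounded and has a closed graph. Hence $V$ and $V^{-1}$, and so also $(V^\top V+\alpha I)^{-1}$, are uniformly bounded for $z$ near $\bar z$.

Row $i$ of $V$ is the gradient at $z$ of some $f\in\{a_i,b_i\}$ with $f(z)=H_i(z)$. At points of differentiability this holds because $f-H_i\ge0$ attains its minimum there, and the property passes to limits. For $z$ near $\bar z$, continuity forces $f(\bar z)=H_i(\bar z)=0$.

With $e:=z-\bar z$, Taylor's formula now gives $H(z)-Ve=O(\|e\|^2)$. Since $\alpha=O(\|e\|)$,

$$e+d=(V^\top V+\alpha I)^{-1}\big(\alpha e-V^\top(H(z)-Ve)\big)=O(\|e\|^2).$$

On a small ball about $\bar z$ every step therefore at least halves the error, and the claim follows. □

With $\alpha=0$ and $H=\Phi$ or $H=\Phi_{\rm VI}$, this gives Theorems 2 and 3 of [4]. With $H=\Phi$ and $\alpha=\|\Phi(z)\|$, it gives Theorem 10 there.

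## 5 Conclusions

We have proved Theorem 5 of [4] under its original hypotheses, using Taylor's formula, one comparison of values of $\psi$, and the triangle inequality. The comparison (6) is the one customarily made to bound the step. The second stage of earlier proofs (a spectral decomposition, a gradient error bound, or a new expansion at a second nearest solution) is replaced by the single inequality $\|d\|\ge|\rho-\rho_+|$.
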